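# W-PFB: Penalized Forward–Backward Splitting and a JKO Complexity Dichotomy for Moment and Marginal Constraints in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration often prescribes more than a mean: higher moments, entire marginal distributions, or conditional moments. The recent W-LALM method enforces mean constraints on a convex composite objective using only unconstrained Jordan–Kinderlehrer–Otto (JKO) steps, and leaves other constraints open. We determine when polynomially many such steps suffice. Our classification covers every finite list of constraints, each of which fixes the law of a linear observable $A_jx$ and the conditional expectation, given $A_jx$, of a $C^2$ feature of at most quadratic growth. Ordinary expectation constraints are the case $A_j=0$.

Suppose that one observable determines all the others and that every feature is affine on its fibres. The feasible set need not be geodesically convex. Nevertheless, under generalized-geodesic convexity of the objective and a multiplier bound, a penalized forward–backward method reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ unconstrained JKO steps and projections. For every other list, any randomized algorithm with black-box JKO access needs $\exp(c\varepsilon^{-1/2})$ steps, in the worst case over objectives and prescribed values. In this sense, fixing the mean of a nonzero linear observable is tractable, and so is fixing its entire law, whereas fixing its first $k$ moments is intractable for every $2\le k<\infty$.

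## 1 Introduction

The information available for calibrating a probability law rarely stops at its mean. A posterior may have to reproduce a variance, a stochastic inverse problem prescribes the whole distribution of an observable (Li et al., 2024), and a pricing model must satisfy a martingale condition. These requirements lead to

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \Phi(\mu):=\int V\,\mathrm d\mu+\mathcal H(\mu)\qquad\text{subject to}\qquad \mu\in\mathcal K. \tag{1}$$

Here $V$ is a smooth convex potential, $\mathcal H$ is convex along generalized geodesics and may be nonsmooth, and $\mathcal K$ is described by finitely or infinitely many expectation equalities.

When there is no constraint, Wasserstein proximal gradient (Salim et al., 2020; Di Marino et al., 2025) accesses $\mathcal H$ only through the step of Jordan et al. (1998),

$$\mathrm{JKO}_\gamma(\eta):=\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R^d)}\Big\{\mathcal H(\mu)+\frac1{2\gamma}W_2^2(\mu,\eta)\Big\}.$$

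The W-LALM paper (Anonymous, 2027), which is our starting point, shows that the same access suffices under the constraint $\int Ax\,\mathrm d\mu=b$. By gluing the forward displacement to the JKO plan, it proves full-sequence convergence and an $O(1/N)$ bound on an averaged squared KKT residual. Its proof uses that the constraint is affine along every coupling, and it leaves more general constraints for future work.

Once the features are nonlinear, $\mathcal K$ is typically not geodesically convex. Existing approaches then rely on additional structure. Primal–dual Langevin methods are designed for relative entropy (Chamon et al., 2024). Carlen & Gangbo (2003) analyze the heat flow with fixed mean and variance, and Chaintron & Lacker (2025) obtain convexity within a constraint set for functionals whose gradient flow preserves that set. Lanzetti et al. (2025) give first-order optimality conditions under a scalar constraint. The accelerated methods of Ushiyama et al. (2026) require the $L^2$ lift of $\mathcal K$ to be convex, and they place $\mathcal K$ inside the proximal step.

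For a prescribed marginal, the closest geometric results concern fibred transport (Peszek & Poyato, 2023) and generalized geodesics with singular bases, along which the classical energies remain convex (Nenna & Pass, 2022). These results do not yield an algorithm for (1) based on $\mathrm{JKO}_\gamma$. That step moves mass between fibres and destroys feasibility, so its analysis needs an inequality that is valid at infeasible laws.

Two questions result: *can unconstrained JKO steps enforce constraints that are not geodesically convex, and for exactly which moment and marginal constraints can they do so efficiently?* We answer both for the class of constraints in Section 5. Table 1 lists representative cases.

**Table 1:** Worst-case number of JKO steps needed for accuracy $\varepsilon$ under Assumption 2.2. Here $A\ne0$.

| Prescribed quantity | JKO steps |
|---|---|
| Mean of $Ax$ (the setting of W-LALM) | $O(\varepsilon^{-2})$ |
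| $\int g\,\mathrm d\mu$, for any non-affine $g\in C^2$ of at most quadratic growth | $\ge\exp(c\varepsilon^{-1/2})$ |
| Moments of $Ax$ up to order $k$, where $2\le k<\infty$ | $\ge\exp(c\varepsilon^{-1/2})$ |
| **Law of $Ax$** | $O(\varepsilon^{-2})$ |
| **Law of $Ax$ and conditional mean of $x$ given $Ax$** | $O(\varepsilon^{-2})$ |
| Law of $Ax$ and conditional second moment of $x$, with $A$ not injective | $\ge\exp(c\varepsilon^{-1/2})$ |
| Laws of $A_1x$ and $A_2x$, with neither kernel containing the other | $\ge\exp(c\varepsilon^{-1/2})$ |

**Contributions.**

- **Hidden convexity.** We consider *fibred* sets, which fix one linear marginal and impose convex conditions on the conditional mean. At every law, feasible or not, the squared distance to such a set satisfies the first-order inequality of a convex function. It does so along a coupling on which $\mathcal H$ is also convex.
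- **A JKO-preserving method for fibred sets.** Under Assumption 2.2, the Wasserstein penalized forward–backward method (W-PFB) has last-iterate objective error and infeasibility $O(N^{-1/2})$, with no explicit dependence on the dimension. With a second parameter schedule, its full sequence converges in $W_2$.
- **A converse.** Every list of constraints in our class that lacks the fibred structure requires exponentially many black-box JKO steps in the worst case. This holds in fixed dimension, for Lipschitz objectives, and with zero multiplier.

**Organization.** Section 2 fixes the setting and Section 3 presents W-PFB. Section 4 gives its analysis, Section 5 states the dichotomy, and Section 6 concludes. All proofs are in the appendix.

## 2 Wasserstein geometry and standing assumptions

We represent plans by square-integrable random vectors, enlarging the probability space whenever plans must be glued. We write $[X]$ for the law of $X$, and set

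$$\langle X,U\rangle=\mathbb E[X\cdot U],\qquad \|X\|^2=\langle X,X\rangle,\qquad \mathsf m(\mu)=\int|x|^2\,\mathrm d\mu .$$

A pair $(B,X)$ is *optimal* if $\|B-X\|=W_2([B],[X])$. Equivalently, it maximizes $\langle B,X\rangle$ among pairs with the same marginals.

**Generalized geodesics.** Call a pair $(X,U)$ *$\mathcal H$-convex* if

$$\mathcal H([(1-t)X+tU])\le(1-t)\mathcal H([X])+t\mathcal H([U]),\qquad 0<t<1.$$

The functional $\mathcal H$ is *convex along generalized geodesics* if any three laws in $\operatorname{dom}\mathcal H$ are the marginals of some triple $(B,X,U)$ in which $(B,X)$ and $(B,U)$ are optimal and $(X,U)$ is $\mathcal H$-convex. The law of $B$ is the *base*.

**Fibred sets.** Let $P$ be the orthogonal projection onto a subspace $E\subset\mathbb R^d$, and let $Q=\mathrm{Id}-P$. Given $\nu\in\mathcal P_2(E)$ and a nonempty closed convex set $\mathcal M\subset L^2(\nu;E^\perp)$, the associated *fibred set* is

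$$\mathcal K=\big\{[Z]:\ [PZ]=\nu,\ \ \mathbb E[QZ\mid PZ=\cdot\,]\in\mathcal M\big\}. \tag{2}$$

**Example 2.1.** Taking $E=\{0\}$ and $\mathcal M=\{x:Ax=b\}$ gives the constraint of W-LALM. Taking $\mathcal M=L^2(\nu;E^\perp)$ prescribes a marginal. A singleton $\mathcal M$ describes, for instance, the two-step martingales with a given initial law.

Fibred sets need not be geodesically convex. The uniform laws on $\{(1,2),(-1,-2)\}$ and on $\{(1,-2),(-1,2)\}$ have the same first marginal, but their unique geodesic midpoint has first marginal $\delta_0$.

For any feasible set $\mathcal K$, fibred or not, we measure infeasibility by

$$D(\mu):=\inf_{\zeta\in\mathcal K}W_2(\mu,\zeta).$$

**Assumption 2.2 (Standing assumptions).**

1. $V$ is convex and has an $L$-Lipschitz gradient.
2. $\mathcal H:\mathcal P_2(\mathbb R^d)\to(-\infty,\infty]$ is $W_2$-lower semicontinuous and convex along generalized geodesics, and its domain is dense.
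3. Problem (1) has a solution $\mu^\star$ with finite value $\Phi^\star$, and there is $R>0$ such that
$$\Phi(\mu)\ge\Phi^\star-R\sqrt{1+\mathsf m(\mu)}\;D(\mu)\qquad\text{for all }\mu\in\mathcal P_2(\mathbb R^d). \tag{3}$$

We call $\mu$ an *$\varepsilon$-solution* if $\Phi(\mu)\le\Phi^\star+\varepsilon$ and $D(\mu)\le\varepsilon$.

**Remark 2.3.** Items 1 and 2 are the hypotheses of W-LALM, and the multiplier bound (3) follows from its saddle-point hypothesis. More generally, suppose that $\ell\in C^1(\mathbb R^d)$ satisfies $|\nabla\ell(x)|\le C(1+|x|)$, that $\int\ell\,\mathrm d\zeta\le0$ on $\mathcal K$, and that $\Phi(\mu)+\int\ell\,\mathrm d\mu\ge\Phi^\star$ for all $\mu$. For $[X]=\mu$ and $[Z]\in\mathcal K$,

$$\int\ell\,\mathrm d\mu\le\mathbb E[\ell(X)-\ell(Z)]\le C(1+\|X\|+\|X-Z\|)\|X-Z\|.$$

Taking the infimum over $Z$ and using $D(\mu)\le\mathsf m(\mu)^{1/2}+\mathsf m(\mu^\star)^{1/2}$ gives (3).

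## 3 Wasserstein penalized forward–backward method

Throughout Sections 3 and 4, $\mathcal K$ is the fibred set (2). For a coupling $(X,Y)$ of $\mu$ and $\nu$, put

$$f=\mathbb E[QX\mid Y=\cdot\,],\qquad r=f-\Pi_{\mathcal M}f,$$

where $\Pi_{\mathcal M}$ is the projection in $L^2(\nu;E^\perp)$. The *projection step* solves

$$\min_{[X]=\mu,\ [Y]=\nu}\ \|PX-Y\|^2+\|r\|_{L^2(\nu)}^2\qquad\text{and sets}\qquad Z:=Y+QX-r(Y). \tag{4}$$

This problem is convex in the plan and is of barycentric weak-transport type (Gozlan et al., 2017). Lemma B.3 shows that it has a minimizer, and that every minimizer gives $[Z]\in\mathcal K$ and $\|X-Z\|=D(\mu)$.

For $\rho,\alpha>0$, define the penalized objective

$$F_{\rho,\alpha}(\mu):=\Phi(\mu)+\frac\rho2D(\mu)^2+\frac\alpha2\mathsf m(\mu).$$

Algorithm 1 treats every term except $\mathcal H$ explicitly.

> **Algorithm 1: W-PFB**
>
> Choose positive sequences $(\rho_k)$ and $(\alpha_k)$, and set $\mu_0=\delta_0$. For $k=1,2,\dots$:
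>
> 1. Set $\gamma_k\leftarrow(L+\rho_k+\alpha_k)^{-1}$.
> 2. Obtain $(X,Z)$ from (4) with $\mu=\mu_{k-1}$.
> 3. Set $\eta_k\leftarrow\big[X-\gamma_k\big(\nabla V(X)+\rho_k(X-Z)+\alpha_kX\big)\big]$.
> 4. Set $\mu_k\leftarrow\mathrm{JKO}_{\gamma_k}(\eta_k)$.

**Remark 3.1.**

1. Each $\eta_k$ has finite second moment, so the JKO step is well defined under Assumption 2.2(1)–(2).
2. The projection step does not involve the objective, and the JKO step does not involve the constraint.
3. For a mean constraint, the projection is a translation. For a prescribed marginal, it is an ordinary transport problem on $E$, which reduces to monotone rearrangement when $\dim E=1$.

## 4 Plan-based convergence and complexity analysis

The analysis of W-LALM tracks $W_2^2(\mu_k,\mu^\star)$. Example 2.1 shows the obstacle to doing so here: the optimal coupling to $\mu^\star$ can point away from $\mathcal K$. We instead let the projection step select the base of a generalized geodesic, namely the law of $Y-r(Y)$. This base changes at every iteration, so we use an energy that depends only on the current law.

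### 4.1 Hidden convexity, descent, and full-sequence convergence

**Theorem 4.1 (Hidden convexity).** *Let $\mathcal K$ be fibred and let Assumption 2.2(1)–(2) hold. Let $(X,Z)$ be obtained from (4) for some $\mu\in\mathcal P_2(\mathbb R^d)$. For every $\omega\in\mathcal P_2(\mathbb R^d)$ there is $U$ with law $\omega$ such that $(X,U)$ is $\mathcal H$-convex and*

$$D(\omega)^2\ge D(\mu)^2+2\langle X-Z,U-X\rangle+\|P(U-X)\|^2. \tag{5}$$

*If $\mu,\omega\in\mathcal K$, then $[(1-t)X+tU]\in\mathcal K$ for all $t\in[0,1]$. In particular, every $W_2$-local solution of (1) with finite value is global.*

We combine (5) with a comparison along a segment, as in the Euclidean analysis of Nesterov (2013).

**Theorem 4.2 (Plan-based descent).** *Let $\mathcal K$ be fibred and let Assumption 2.2(1)–(2) hold. Write $F_k=F_{\rho_k,\alpha_k}$ and $t_k=\gamma_k\alpha_k$. For every $\omega\in\mathcal P_2(\mathbb R^d)$,*

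$$F_k(\mu_k)\le(1-t_k)F_k(\mu_{k-1})+t_kF_k(\omega),\qquad k\ge2, \tag{6}$$

*and $F_1(\mu_1)\le F_1(\omega)+\frac12(L+\rho_1)\mathsf m(\omega)$.*

For fixed parameters, the penalized objective therefore converges linearly to its global infimum. Letting the quadratic term vanish slowly, in the spirit of Halpern (1967), selects one solution of (1).

**Theorem 4.3 (Full-sequence convergence).** *Let $\mathcal K$ be fibred and let Assumption 2.2 hold. Then (1) has a unique solution $\mu^\infty$ of least second moment. With $\rho_k=k^{1/2}$ and $\alpha_k=k^{-1/4}$,*

$$W_2(\mu_k,\mu^\infty)\to0,\qquad\Phi(\mu_k)\to\Phi^\star.$$

### 4.2 Iteration complexity

**Theorem 4.4 (Last-iterate complexity).** *Let $\mathcal K$ be fibred and let Assumption 2.2(1)–(2) hold. Take $\rho_k=\rho$ and $\alpha_k=2(L+\rho)/k$. For all $N\ge1$ and $\omega\in\mathcal K$,*

$$\Phi(\mu_N)+\frac\rho2D(\mu_N)^2+\frac{L+\rho}N\mathsf m(\mu_N)\le\Phi(\omega)+\frac{3(L+\rho)}{N+1}\mathsf m(\omega). \tag{7}$$

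*If Assumption 2.2(3) also holds and $\rho=L+R\sqrt N$, then*

$$\Phi(\mu_N)-\Phi^\star\le\Big(\frac{6L}N+\frac{3R}{\sqrt N}\Big)\mathsf m(\mu^\star),\qquad D(\mu_N)^2\le\frac{4+24\,\mathsf m(\mu^\star)}N. \tag{8}$$

The squared infeasibility has the order $1/N$ established for W-LALM under mean constraints, although an entire marginal may now be prescribed. If (3) is unavailable but $\Phi$ is bounded below, (7) with $\rho=N^{2/3}$ still makes both errors $O(N^{-1/3})$ whenever a solution with finite value exists.

## 5 The complexity dichotomy

**Constraint lists.** A *constraint list* is a finite nonempty family $(A_j,g_j)_{j=1}^J$. Each $A_j$ is a linear map on $\mathbb R^d$, and each $g_j\in C^2(\mathbb R^d;\mathbb R^{p_j})$ has at most quadratic growth. The prescribed values are supplied by a compactly supported law $\mu^\circ$. The feasible set $\mathcal K(\mu^\circ)$ consists of the $\mu\in\mathcal P_2(\mathbb R^d)$ with

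$$\int\varphi(A_jx)\,\big(1,g_j(x)\big)\,\mathrm d(\mu-\mu^\circ)(x)=0\qquad\text{for all $j$ and all bounded Borel }\varphi. \tag{9}$$

Thus the $j$-th constraint fixes the law of $A_jx$ and the conditional expectation of $g_j$ given $A_jx$. It is an ordinary expectation constraint when $A_j=0$, and a marginal constraint when $g_j=0$.

**Definition 5.1.** A constraint list is *fibred* if there is $j_0$ such that $\ker A_{j_0}\subset\ker A_j$ for every $j$, and every $g_j$ is affine on each translate of $\ker A_{j_0}$.

**Oracle model.** An algorithm knows $V$ and $\mathcal K$. It may randomize and perform unlimited computation, including projections onto $\mathcal K$. It learns about $\mathcal H$ through adaptive *JKO queries* $(\eta,\gamma)\in\mathcal P_2(\mathbb R^d)\times(0,\infty)$. A query returns $\mu^+=\mathrm{JKO}_\gamma(\eta)$, an optimal plan between $\eta$ and $\mu^+$, and the values $\mathcal H(\eta)$ and $\mathcal H(\mu^+)$. W-PFB uses only $\mu^+$.

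**Theorem 5.2 (Dichotomy).** *Fix $d\ge1$ and a constraint list.*

1. *Suppose the list is fibred. Then every $\mathcal K(\mu^\circ)$ is a fibred set. Under Assumption 2.2, W-PFB finds an $\varepsilon$-solution with at most $C\varepsilon^{-2}$ JKO queries for $0<\varepsilon\le1$, where $C$ depends only on $L$, $R$ and $\mathsf m(\mu^\star)$.*
2. *Suppose the list is not fibred. Then there are $c,\varepsilon_0>0$ and a compact set $S$, depending only on the list, with the following property. For each $0<\varepsilon<\varepsilon_0$ there are a finitely supported $\mu^\circ$ and a finite family of objectives such that any algorithm returning an $\varepsilon$-solution with probability at least $1/2$ for each objective needs at least*
$$\exp(c\varepsilon^{-1/2})$$
*JKO queries in the worst case. Each objective has $V=0$ and a $1$-Lipschitz $\mathcal H\ge0$ that is convex along every coupling and vanishes at a feasible law supported in $S$. In particular, Assumption 2.2 holds with $L=0$, $R=1$ and $\mathsf m(\mu^\star)$ bounded independently of $\varepsilon$.*

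The next result shows that linearity of a scalar observable is also essential.

**Theorem 5.3 (Nonlinear observables).** *Let $q\in C^2(\mathbb R^d)$ have no critical point, and consider the constraint $q_\#\mu=q_\#\mu^\circ$. If $q$ is a function of a single linear form, the conclusion of Theorem 5.2(1) holds. Otherwise the conclusion of Theorem 5.2(2) holds.*

**Remark 5.4.**

1. The lower bound uses the growth condition for only one feature. It therefore also covers the moments of $Ax$ up to any order $k\ge2$, for $A\neq0$; see Lemma D.1.
2. The lower bound concerns black-box access to $\mathcal H$. It does not exclude fast methods for a particular functional, such as entropy, that has further structure.

## 6 Conclusion

Among the constraint lists of Section 5, polynomially many unconstrained JKO steps suffice exactly when one observable determines the others and all features are affine on its fibres. Geodesic convexity of the feasible set is not necessary. For finitely many ordinary expectation equalities, the affine features treated by W-LALM are the only tractable ones, yet infinitely many equalities can restore tractability.

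Our upper bounds count exact operations on laws. They do not control the cost of solving (4) or the error of a particle approximation. We also do not determine the optimal exponent of $1/\varepsilon$ in the tractable case.

## A Guide to the appendix

Appendix B states the external results we use and proves three lemmas about plans. Appendix C proves the theorems of Section 4. Appendix D proves those of Section 5.

## B Wasserstein preliminaries

Besides the gluing lemma, we use four known facts.

- **(F1)** Under Assumption 2.2(2), every JKO problem has a unique minimizer (Naldi & Savaré, 2021, Theorem 6.6).
- **(F2)** A proper, $W_2$-lower semicontinuous functional that is convex along generalized geodesics is lower semicontinuous along narrowly convergent sequences with bounded second moments (Naldi & Savaré, 2021, Theorem 4.2).
- **(F3)** Convergence in $W_2$ is equivalent to narrow convergence together with convergence of second moments (Ambrosio et al., 2008, Proposition 7.1.5).
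- **(F4)** If $X,X'\in L^2((0,1)^2;\mathbb R^d)$ have the same law, then $X\circ\tau_n\to X'$ in $L^2$ for some measure-preserving maps $\tau_n$ that are invertible up to null sets (Carmona & Delarue, 2018, Lemma 5.23).

The definition of convexity supplies one triple for each base in $\operatorname{dom}\mathcal H$. We need an arbitrary base and a prescribed plan.

**Lemma B.1 (Prescribing one plan).** *Let Assumption 2.2(2) hold, let $(B,X)$ be optimal, and let $\omega\in\mathcal P_2(\mathbb R^d)$. There is $U$ with law $\omega$ such that $(B,U)$ is optimal and $(X,U)$ is $\mathcal H$-convex.*

*Proof.* Put $\mu=[X]$. If $\mathcal H(\mu)$ or $\mathcal H(\omega)$ is infinite, any optimal gluing works, so assume both are finite. Call a triple $(B',X',U')$ *good* if $[X']=\mu$, $[U']=\omega$, both $(B',X')$ and $(B',U')$ are optimal, and $(X',U')$ is $\mathcal H$-convex.

Consider a sequence of good triples whose bases converge in $W_2$. Their joint laws are tight, so by (F3) a subsequence converges in $W_2$ on $(\mathbb R^d)^3$. Optimality passes to the limit by continuity. The interpolated laws converge in $W_2$, so $\mathcal H$-convexity passes to the limit by lower semicontinuity. The limit is therefore good. Since $\operatorname{dom}\mathcal H$ is dense, every law in $\mathcal P_2(\mathbb R^d)$ is the base of a good triple.

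For $s>0$, gluing now gives a good triple $(B+sX,X_s,U_s)$. Since $(B,X)$ is optimal and $[X_s]=[X]$,

$$\langle B+sX,X_s\rangle\le\langle B,X\rangle+s\langle X,X_s\rangle=\langle B+sX,X\rangle-\frac s2\|X_s-X\|^2.$$

Optimality of $(B+sX,X_s)$ forces $X_s=X$. Letting $s\to0$ along a subsequence yields a good triple whose first two components have the joint law of $(B,X)$. Gluing it to $(B,X)$ gives $U$. □

**Lemma B.2 (Conditional means).** *Suppose that $(X_n,Y_n)\to(X,Y)$ in law, $[Y_n]=\nu$, and $\sup_n\|X_n\|<\infty$. Then $f_n:=\mathbb E[QX_n\mid Y_n=\cdot\,]$ converges weakly in $L^2(\nu;E^\perp)$ to $\mathbb E[QX\mid Y=\cdot\,]$.*

*Proof.* The $f_n$ are bounded in $L^2(\nu)$ by Jensen's inequality. For bounded continuous $\psi$, uniform integrability gives

$$\int\psi\cdot f_n\,\mathrm d\nu=\mathbb E[\psi(Y_n)\cdot QX_n]\to\mathbb E[\psi(Y)\cdot QX].$$

Such $\psi$ are dense in $L^2(\nu;E^\perp)$. □

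**Lemma B.3 (Projection).** *Problem (4) has a minimizer, and its value is $D(\mu)^2$. For every minimizer, $[Z]\in\mathcal K$, $\|X-Z\|=D(\mu)$, and the pair $(Y-r(Y),X)$ is optimal.*

*Proof.* The set of plans between $\mu$ and $\nu$ is compact in $W_2$, and the first term of (4) is continuous on it. The second term equals $\operatorname{dist}(f,\mathcal M)^2$. This is a convex and Fréchet differentiable function of $f$, with gradient $2r$. It is thus weakly lower semicontinuous, and Lemma B.2 gives a minimizer.

We have $PZ=Y$ and $\mathbb E[QZ\mid Y]=(\Pi_{\mathcal M}f)(Y)$, so $[Z]\in\mathcal K$. Moreover,

$$X-Z=(PX-Y)+r(Y) \tag{10}$$

is an orthogonal decomposition, so $\|X-Z\|^2$ is the value of (4). Conversely, let $[X']=\mu$ and $[Z']\in\mathcal K$. By conditional Jensen, the cost of $(X',PZ')$ in (4) is at most $\|X'-Z'\|^2$. Hence the value is $D(\mu)^2$.

Finally, let $\pi=[(X,Y)]$ and let $\pi'$ be another plan with the same marginals. Because the second marginal is fixed, $f$ is affine in the plan. Differentiating the cost along $(1-s)\pi+s\pi'$ at $s=0$ gives

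$$0\le\int\big(|Px-y|^2+2r(y)\cdot x\big)\,\mathrm d(\pi'-\pi)=-2\int(y-r(y))\cdot x\,\mathrm d(\pi'-\pi).$$

Since $P(y-r(y))=y$, every coupling of $\mu$ and $[Y-r(Y)]$ arises from some $\pi'$. Thus $(Y-r(Y),X)$ is optimal. □

## C Convergence analysis

### C.1 Hidden convexity and descent

*Proof of Theorem 4.1.* By Lemma B.3, we may apply Lemma B.1 with $B=Y-r(Y)$. Let $U$ be the resulting random vector.

Let $(U',Y')$ solve (4) for $\omega$, with conditional mean $f'$. Convexity of the squared distance to $\mathcal M$ gives

$$\operatorname{dist}(f',\mathcal M)^2\ge\|r\|_{L^2(\nu)}^2+2\int r\cdot(f'-f)\,\mathrm d\nu .$$

Since $r$ takes values in $E^\perp$, it follows that

$$D(\omega)^2\ge\|PU'-Y'\|^2+2\langle r(Y'),U'\rangle+\|r\|_{L^2(\nu)}^2-2\langle r(Y),X\rangle .$$

The first two terms on the right sum to

$$\mathsf m(P_\#\omega)+\mathsf m(\nu)-2\langle Y'-r(Y'),U'\rangle .$$

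Because $(B,U)$ is optimal, this quantity does not increase when $(U',Y')$ is replaced by $(U,Y)$. Therefore

$$D(\omega)^2\ge\|PU-Y\|^2+\|r\|_{L^2(\nu)}^2+2\langle r(Y),U-X\rangle .$$

Now substitute

$$\|PU-Y\|^2=\|PX-Y\|^2+2\langle PX-Y,U-X\rangle+\|P(U-X)\|^2$$

and use (10) to obtain (5).

If $\mu,\omega\in\mathcal K$, then $X=Z$, and (5) forces $PU=PX$. Hence $(1-t)X+tU$ has marginal $\nu$ on $E$, and its conditional mean is a convex combination of two elements of $\mathcal M$. Its law lies in $\mathcal K$, tends to $\mu$ as $t\to0$, and has objective value at most $(1-t)\Phi(\mu)+t\Phi(\omega)$. This proves the last assertion. □

*Proof of Theorem 4.2.* We drop the index $k$ and write $\mu=\mu_{k-1}$ and $\mu^+=\mu_k$. Let

$$\Psi(\mu)=\int V\,\mathrm d\mu+\frac\rho2D(\mu)^2+\frac\alpha2\mathsf m(\mu),\qquad \xi=\nabla V(X)+\rho(X-Z)+\alpha X,$$

so that $F=\Psi+\mathcal H$. For any random vector $X'$ coupled to $(X,Z)$, define

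$$\widehat F(X'):=\mathcal H([X'])+\Psi(\mu)+\langle\xi,X'-X\rangle+\frac1{2\gamma}\|X'-X\|^2 .$$

Since $[Z]\in\mathcal K$,

$$D([X'])^2\le\|X'-Z\|^2=D(\mu)^2+2\langle X-Z,X'-X\rangle+\|X'-X\|^2 .$$

Together with the descent lemma for $V$ and $\gamma^{-1}=L+\rho+\alpha$, this gives $F([X'])\le\widehat F(X')$.

Up to a constant, $\widehat F(X')$ equals $\mathcal H([X'])+\|X'-(X-\gamma\xi)\|^2/(2\gamma)$. It is therefore minimized by a vector of law $\mu^+$ that is optimally coupled to $X-\gamma\xi$. Consequently,

$$F(\mu^+)\le\widehat F(X')\qquad\text{for every }X'. \tag{11}$$

Take $U$ from Theorem 4.1. Inequality (5) and convexity of $V$ give

$$\langle\xi,U-X\rangle\le\Psi(\omega)-\Psi(\mu)-\frac\alpha2\|U-X\|^2 .$$

Inserting $X'=(1-t)X+tU$ in (11), with $0<t<1$, yields

$$F(\mu^+)\le(1-t)F(\mu)+tF(\omega)+\frac t2\Big(\frac t\gamma-\alpha\Big)\|U-X\|^2 .$$

The choice $t=\gamma\alpha$ proves (6). Inserting $X'=U$ instead yields $F(\mu^+)\le F(\omega)+\frac12(L+\rho)\|U-X\|^2$. At $k=1$ we have $X=0$, which gives the initial bound. □

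### C.2 Full-sequence convergence and rates

By Young's inequality, (3) implies that for every $\rho>0$,

$$\Phi(\mu)\ge\Phi^\star-\frac\rho4D(\mu)^2-\frac{R^2}\rho\big(1+\mathsf m(\mu)\big). \tag{12}$$

*Proof of Theorem 4.3.* **Energy estimate.** Let $\omega$ be any solution, and set $\Delta_k=F_k(\mu_k)-\Phi^\star+R^2/\rho_k$. By (12),

$$\Delta_k\ge\frac{\rho_k}4D(\mu_k)^2+\Big(\frac{\alpha_k}2-\frac{R^2}{\rho_k}\Big)\mathsf m(\mu_k). \tag{13}$$

Since $\alpha_k\rho_k\to\infty$, both terms are nonnegative for large $k$. For such $k$, the inequalities $\rho_{k+1}-\rho_k\le\rho_k/(2k)$ and $\alpha_{k+1}\le\alpha_k$ give $F_{k+1}(\mu_k)\le F_k(\mu_k)+\Delta_k/k$. Hence (6) yields

$$\Delta_{k+1}\le(1-t_{k+1})\Big(1+\frac1k\Big)\Delta_k+t_{k+1}\Big(\frac{\alpha_{k+1}}2\mathsf m(\omega)+\frac{R^2}{\rho_{k+1}}\Big).$$

Put $u_k=2\Delta_k/\alpha_k$. We have $\alpha_k/\alpha_{k+1}\le1+1/k$ and $t_k\sim k^{-3/4}$. Thus, for every $\kappa\in(0,1)$ and all sufficiently large $k$,

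$$u_{k+1}\le\big(1-(1-\kappa)t_{k+1}\big)u_k+t_{k+1}\big(\mathsf m(\omega)+\kappa\big).$$

Because $\sum_kt_k=\infty$, this implies $\limsup_k u_k\le(\mathsf m(\omega)+\kappa)/(1-\kappa)$. Letting $\kappa\to0$ and using (13), we obtain

$$\Delta_k\to0,\qquad D(\mu_k)\to0,\qquad\limsup_k\mathsf m(\mu_k)\le\mathsf m(\omega). \tag{14}$$

The bound $\Phi(\mu_k)\le\Phi^\star+\Delta_k$, together with (3), now gives $\Phi(\mu_k)\to\Phi^\star$.

**Identification of the limit.** By (14), every subsequence has a further subsequence converging narrowly to some $\bar\mu\in\mathcal P_2(\mathbb R^d)$. The projections of these iterates onto $\mathcal K$ have bounded second moments and the same narrow limit. Since $\mathcal M$ is weakly closed, Lemma B.2 shows that $\bar\mu\in\mathcal K$. Applying (F2) to $\Phi$ shows that $\bar\mu$ is a solution.

Lower semicontinuity of $\mathsf m$ and (14) give $\mathsf m(\bar\mu)\le\mathsf m(\omega)$ for every solution $\omega$. Taking $\omega=\bar\mu$ in (14) shows that the second moments converge along the subsequence. By (F3), the convergence holds in $W_2$.

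Finally, suppose that two distinct solutions have least second moment. The midpoint of their coupling from Theorem 4.1 is then a solution with strictly smaller second moment, a contradiction. So $\bar\mu$ is unique, and the full sequence converges. □

*Proof of Theorem 4.4.* We may assume $\Phi(\omega)<\infty$. Put $e_k=F_k(\mu_k)-\Phi(\omega)$ and $\Lambda=(L+\rho)\mathsf m(\omega)$. Here $t_k=2/(k+2)$ and $F_k\le F_{k-1}$. Theorem 4.2 gives $e_1\le3\Lambda/2$ and

$$e_k\le\frac k{k+2}e_{k-1}+\frac{2\Lambda}{k(k+2)},\qquad k\ge2 .$$

If $e_{k-1}\le3\Lambda/k$, then $e_k\le(3+2/k)\Lambda/(k+2)\le3\Lambda/(k+1)$, where the last step uses $k\ge2$. Induction proves (7).

Now take $\omega=\mu^\star$ and $\rho=L+R\sqrt N$. The objective bound in (8) follows directly from (7). Since $R^2/\rho\le\rho/N$ and $L+\rho\le2\rho$, combining (7) with (12) gives

$$\frac\rho4D(\mu_N)^2\le\frac\rho N+\frac{6\rho}N\mathsf m(\mu^\star).$$

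This is the second bound in (8). □

## D Proof of the dichotomy

### D.1 Fibred lists

*Proof of Theorem 5.2(1).* Let $E=(\ker A_{j_0})^\perp$ and $\nu=P_\#\mu^\circ$. Since $A_{j_0}$ is injective on $E$, fixing the law of $A_{j_0}x$ is equivalent to $P_\#\mu=\nu$. By Definition 5.1,

$$A_jx=A_jPx,\qquad g_j(x)=g_j(Px)+g_j'(Px)Qx,$$

where $g_j'$ is the Jacobian. Write $f_\mu$ for the conditional mean of $Qx$ given $Px$ under $\mu$. Given $P_\#\mu=\nu$, the remaining equations in (9) read

$$\int\varphi(A_jy)\,g_j'(y)\big(f_\mu(y)-f_{\mu^\circ}(y)\big)\,\mathrm d\nu(y)=0 .$$

Each $g_j'$ is bounded on the compact support of $\nu$, so these equations define a nonempty closed affine subspace $\mathcal M$ of $L^2(\nu;E^\perp)$. Thus $\mathcal K(\mu^\circ)$ is fibred, and (8) gives the query bound. □

### D.2 Geometry of the remaining constraints

Consider constraints that match the integrals of some family of features to those of $\mu^\circ$. We say that the constraints have a *curved patch* if there are a compact convex set $S$, a number $a\in(0,1]$, and a function $g\in C^1(\mathbb R^d)$ of at most quadratic growth, with the following two properties.

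- **(P1)** The function $g-\frac12|\cdot|^2$ is convex on $S$, and $\int g\,\mathrm d\mu$ is constant on each feasible set.
- **(P2)** For every $n\ge1$ there are $2n$ probability measures $\theta_1^\pm,\dots,\theta_n^\pm$ with pairwise disjoint supports, whose union is an $(a/n)$-separated subset of $S$. For each $i$, the measures $\theta_i^+$ and $\theta_i^-$ give the same integral to every feature.

**Lemma D.1.** *The following constraints have a curved patch:*

1. *every constraint list that is not fibred;*
2. *the moments of $Ax$ up to order $k$, for $A\neq0$ and $2\le k<\infty$;*
3. *the law of $q(x)$, if $q\in C^2(\mathbb R^d)$ has no critical point and is not a function of a single linear form.*

*Proof.* **(1)** Let $\mathcal N=\bigcap_j\ker A_j$. We first find a subspace $E_0$, a closed ball $S$ of the affine space $x_0+E_0$ centred at some $x_0$, a function $g$ satisfying (P1), and nonzero vectors $v_j\in E_0\cap\ker A_j$.

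Suppose first that $\mathcal N=\ker A_{j_0}$ for some $j_0$. Then some component $g$ of some $g_j$ is not affine on a translate of $\mathcal N$. Hence $\partial_v^2g(x_0)\ne0$ for some $x_0$ and some unit vector $v\in\mathcal N$. After multiplying $g$ by a constant, we have $\partial_v^2g\ge1$ on a segment $S$ centred at $x_0$ in direction $v$. Take $E_0=\mathbb Rv$ and $v_j=v$ for all $j$.

Otherwise every $\ker A_j$ strictly contains $\mathcal N$. Take $E_0=\mathcal N^\perp$, choose nonzero $v_j\in E_0\cap\ker A_j$, and let $S$ be the unit ball of $E_0$. The quadratic form $\sum_j|A_jx|^2$ is positive definite on $E_0$, and its integral is fixed by the laws of the $A_jx$. A multiple of it satisfies (P1).

We now prove (P2) in both cases. Fix an integer $T>\sum_j(1+p_j)$, and let

$$\Gamma=\Big\{\sum_jk_jv_j:\ k_j\in\{0,\dots,T-1\}\Big\}.$$

For each $j$, every point of $\Gamma$ belongs to a $T$-term progression in $\Gamma$ with difference $v_j$. Since $A_jv_j=0$, we get $|A_j\Gamma|\le|\Gamma|/T$. The same bound holds for every translated and dilated copy $\Gamma'$ of $\Gamma$.

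A signed measure on $\Gamma'$ annihilates all the features in (9) if it satisfies

$$\sum_j(1+p_j)|A_j\Gamma'|<|\Gamma'|$$

homogeneous linear equations. A nonzero solution therefore exists, and it has total mass zero. Its normalized positive and negative parts have disjoint supports and give the same integral to every feature.

Apply this to the copies $x_0+\frac hn(\Gamma+iu)$ for $i=1,\dots,n$, where $u\in E_0$ has length $2\operatorname{diam}\Gamma$. For a small $h>0$ independent of $n$, these copies are disjoint subsets of $S$. Their union is $(a/n)$-separated for some $a\in(0,1]$ independent of $n$.

**(2)** Use the first case of (1) with $J=1$, $A_1=0$, and $g_1$ the vector of monomials in $Ax$. Take $g$ to be a multiple of the square of a nonzero coordinate of $Ax$. The counting argument requires no growth condition on the other features.

**(3)** Suppose that $\partial_v^2q(x)=0$ whenever $v\perp\nabla q(x)$. Then each level set is a closed hypersurface with vanishing second fundamental form, so its connected components are hyperplanes. Disjoint hyperplanes are parallel, so $q$ is a function of one linear form, contrary to the hypothesis.

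After changing the sign of $q$ and adding a constant if necessary, we may therefore assume

$$q(x_0)=0,\qquad v\perp\nabla q(x_0),\qquad \partial_v^2q(x_0)>0$$

for some $x_0$ and $v$. Let $E_0=\operatorname{span}\{v,\nabla q(x_0)\}$. For large $\beta$, the Hessian $\nabla^2q+2\beta\nabla q\nabla q^\top$ of $q+\beta q^2$ at $x_0$ is positive definite on $E_0$. Choose $\varphi\in C_c^2(\mathbb R)$ equal to a large multiple of $s+\beta s^2$ near $0$. Then $g=\varphi\circ q$ satisfies (P1) on a small disc $S\subset x_0+E_0$ centred at $x_0$.

By the implicit function theorem, $S\cap\{q=0\}$ contains a graph over an interval in direction $v$. The Dirac masses above $2n$ equally spaced points of that interval satisfy (P2). □

### D.3 The oracle lower bound

The construction hides a small cap on a convex body. This is a classical device for oracle lower bounds (Nemirovski & Yudin, 1983; Brieden et al., 2001). We carry it out with law-invariant convex functions on $L^2$, whose relation to Wasserstein functionals is developed by Cavagnari et al. (2023).

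**Lemma D.2.** *Constraints with a curved patch satisfy the conclusion of Theorem 5.2(2).*

*Proof.* By the regularity and growth of $g$, there is $C_1\ge1$ such that

$$|g(z)-g(x)|\le C_1\big(|z-x|+|z-x|^2\big),\qquad x\in S,\ z\in\mathbb R^d. \tag{15}$$

For $\varepsilon$ small enough that $n\ge1$, set

$$n=\Big\lfloor\frac a{56\sqrt{C_1\varepsilon}}\Big\rfloor,\qquad\delta=\frac a{2n},\qquad\vartheta=\frac{\delta^2}{128}.$$

Then $6C_1\varepsilon<\vartheta$ and $\varepsilon\le\delta/4\le1$.

**Step 1: many separated feasible laws.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points of $\{+,-\}^n$. Greedy selection gives a set $\Sigma$ of at least $e^{n/8}$ sign vectors with pairwise Hamming distances greater than $n/4$. Define

$$\zeta_\sigma=\frac1n\sum_{i=1}^n\theta_i^{\sigma_i},\qquad\sigma\in\Sigma .$$

Let $\mu^\circ$ be any one of these laws. By (P2), all of them belong to the corresponding feasible set $\mathcal K$. Any coupling of two of them moves mass greater than $1/4$ over a distance of at least $a/n$. Therefore

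$$W_2(\zeta_\sigma,\zeta_{\sigma'})>\delta\qquad\text{for }\sigma\ne\sigma'. \tag{16}$$

**Step 2: the objectives.** Let $\mathbb H=L^2((0,1)^2;\mathbb R^d)$ and $G(X)=\mathbb E\,g(X)$. Let $b$ be the value of $\int g\,\mathrm d\mu$ on $\mathcal K$. Define the closed convex sets

$$\mathcal C_0=\{X\in\mathbb H:\ X\in S\text{ a.s.},\ G(X)\le b-\vartheta\},\qquad \mathcal C_\sigma=\overline{\operatorname{conv}}\big(\mathcal C_0\cup\{X:[X]=\zeta_\sigma\}\big).$$

The set $\mathcal C_0$ is nonempty: by (P1) and (16), it contains the midpoint of representatives of two different $\zeta_\sigma$. Every $X\in\mathcal C_\sigma$ takes values in $S$ and satisfies $G(X)\le b$.

These sets are invariant under invertible measure-preserving maps. By (F4), the formula

$$\mathcal H_\sigma([X]):=\operatorname{dist}_{\mathbb H}(X,\mathcal C_\sigma),\qquad\sigma\in\Sigma\cup\{0\},$$

defines functionals on $\mathcal P_2(\mathbb R^d)$. Every plan can be realized on $(0,1)^2$, so each $\mathcal H_\sigma$ is $1$-Lipschitz for $W_2$ and convex along every coupling. Our objectives are $\Phi=\mathcal H_\sigma$ for $\sigma\in\Sigma$. They are nonnegative and vanish at $\zeta_\sigma$, as the theorem requires.

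**Step 3: each cap is visible only nearby.** Fix $Z\in\mathbb H$ and write $\bar Z=\Pi_{\mathcal C_0}Z$. We claim that, for $U\in\mathcal C_\sigma$,

$$\langle Z-\bar Z,U-\bar Z\rangle>0\quad\Longrightarrow\quad\|U-\bar Z\|\le\delta/8 . \tag{17}$$

Indeed, the variational inequality for $\bar Z$ shows that $\bar Z+t(U-\bar Z)\notin\mathcal C_0$ for $0<t<1$. This vector takes values in $S$, so (P1) gives

$$b-\vartheta<G\big(\bar Z+t(U-\bar Z)\big)\le(1-t)(b-\vartheta)+tb-\frac{t(1-t)}2\|U-\bar Z\|^2 .$$

Rearranging, dividing by $t$ and letting $t\to0$ yields $\|U-\bar Z\|^2\le2\vartheta=\delta^2/64$, as claimed.

It follows that

$$W_2(\zeta_\sigma,[\bar Z])>\delta/8\quad\Longrightarrow\quad\Pi_{\mathcal C_\sigma}Z=\bar Z . \tag{18}$$

To see this, note that the closed convex set $\{U:\langle Z-\bar Z,U-\bar Z\rangle\le0\}$ contains $\mathcal C_0$. By (17), it also contains every $U$ with law $\zeta_\sigma$, and hence all of $\mathcal C_\sigma$. By (16), the hypothesis of (18) fails for at most one $\sigma\in\Sigma$.

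**Step 4: a query distinguishes at most one objective.** For each $\eta$, fix $Z\in\mathbb H$ with law $\eta$ that depends only on the first coordinate of $(0,1)^2$. Using the second coordinate, every plan with first marginal $\eta$ can be realized as $(Z,X)$ with $X\in\mathbb H$. The JKO problem for $\mathcal H_\sigma$ is thus equivalent to

$$\min_{X\in\mathbb H}\ \operatorname{dist}(X,\mathcal C_\sigma)+\frac1{2\gamma}\|X-Z\|^2 .$$

Its unique solution is obtained by moving from $Z$ towards $\Pi_{\mathcal C_\sigma}Z$ by the distance $\min\{\gamma,\|Z-\Pi_{\mathcal C_\sigma}Z\|\}$. Hence the optimal plan is unique, and the entire answer to the query is determined by $Z$, $\gamma$ and $\Pi_{\mathcal C_\sigma}Z$. By Step 3, this answer agrees with the answer for $\mathcal H_0$ for all but at most one $\sigma\in\Sigma$.

**Step 5: an output solves at most one instance.** Let $\mu$ be an $\varepsilon$-solution for $\mathcal H_\sigma$. There is $X\in\mathcal C_\sigma$ with $W_2([X],\mu)\le\varepsilon$, so $D([X])\le2\varepsilon$. By (15),

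$$G(X)\ge b-6C_1\varepsilon>b-\vartheta,$$

and therefore $X\notin\mathcal C_0$.

Write $\bar X=\Pi_{\mathcal C_0}X$. Applying (17) with $Z=U=X$ gives $\|X-\bar X\|\le\delta/8$. Since $\Pi_{\mathcal C_\sigma}X=X\ne\bar X$, implication (18) gives $W_2(\zeta_\sigma,[\bar X])\le\delta/8$. Thus $W_2(\mu,\zeta_\sigma)\le\varepsilon+\delta/4\le\delta/2$. By (16), this holds for at most one $\sigma$.

**Step 6: counting.** Consider an algorithm that makes at most $N$ queries. Fix its random seed and run it with the answers for $\mathcal H_0$. By Step 4 and induction on the queries, the run for $\mathcal H_\sigma$ is identical to this one for all but at most $N$ indices $\sigma$. By Step 5, the common output succeeds for at most one of the remaining indices.

For every seed, the algorithm therefore succeeds on at most $N+1$ instances. Averaging over the seed shows that some instance has success probability at most $(N+1)e^{-n/8}$. Success probability $1/2$ on every instance thus requires

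$$N\ge\tfrac12e^{n/8}-1\ge\exp(c\varepsilon^{-1/2})$$

for all sufficiently small $\varepsilon$, where $c>0$ depends only on $a$ and $C_1$. □

*Proof of Theorems 5.2(2) and 5.3.* Lemmas D.1 and D.2 give both lower bounds, as well as Remark 5.4(1). For the remaining case of Theorem 5.3, let $q(x)=h(u\cdot x)$ have no critical point. Then $h$ is strictly monotone, so prescribing the law of $q(x)$ is equivalent to prescribing that of $u\cdot x$. Theorem 5.2(1) applies. □
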